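# Proper Learning Equals Sharp Refutation for Statistical Query Classes

Claude

*Autonomous unpublished manuscript*

We ask when *proper* agnostic learning under a fixed distribution is equivalent to a yes/no refutation task. Here efficient means time $\mathrm{poly}(n,1/\epsilon)$. For every class that is efficiently learnable by statistical queries, we prove that efficiently estimating the optimal error is equivalent to efficiently finding a hypothesis close to a near-optimal concept. If the class is also properly PAC-learnable, the hypothesis can be taken from the class. For black-box reductions we show that the statistical query condition is necessary, whatever notion of refutation is chosen. For such reductions, the precision that we require of the refuter is also optimal in the worst case, up to logarithmic factors, when the target accuracy is a small constant.

## 1 Introduction

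Kothari and Livni [2] and Vadhan [3] proved that efficient learning is equivalent to telling structured labels from random ones. Nimavat [1] sharpened the distribution-specific equivalence. All three reductions use boosting, and their hypotheses need not resemble any concept in the class. The same is true of the general reductions of Daskalakis and Golowich [4] from yes/no and value oracles. Nimavat ends by asking for a *proper boosting* theorem, and for a notion of refutability that characterizes proper learning.

Proper boosting in the literal sense is not available. Consider the concepts $(i,j)\mapsto u_iv_j$, with $u,v\in\{\pm1\}^n$, under the uniform distribution on $[n]^2$. The algorithm of Alon and Naor [10] finds a concept with a constant fraction of the optimal correlation, while they show that computing the optimum is NP-hard.

We answer the second question by a different route. A *sharp refuter* decides whether the best concept has correlation at least $\delta$ with the labels, or at most $\delta-\eta$. Our results are as follows.

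- **An equivalence (Theorem 3.1).** For a class efficiently learnable by statistical queries (SQ), sharp refutation is equivalent to nearly proper agnostic learning. Sharp refutation together with proper PAC learning is equivalent to proper agnostic learning.
- **A characterization (Theorem 4.1).** Let $\mathcal H$ have $2^{\mathrm{poly}(n)}$ concepts, and charge only for oracle calls and precision. Some yes/no task is black-box equivalent to nearly proper learning on all subclasses of $\mathcal H$ if and only if $\mathcal H$ is SQ-learnable.
- **The right precision (Theorem 4.2).** If the SQ learner has tolerance $\tau$, our reduction needs $\eta$ of order $\epsilon\tau^2$, up to a logarithmic factor. For black-box reductions this quadratic dependence cannot be avoided in general.

The reduction reads information about an optimal concept from the way the optimal value responds to small changes in the labels. When different near-optimal concepts give conflicting responses, it perturbs the labels at random in the direction of the conflict and starts again. Each such step raises the optimal value in expectation, but $k$ random steps have total length only about $\sqrt k$. Conflicts therefore soon stop.

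## 2 Preliminaries

Fix a class $\mathcal C$ of functions $\{\pm1\}^n\to\{\pm1\}$ and a distribution $\mathcal D$ on $\{\pm1\}^n$. Write $\langle f,g\rangle=\mathbf E_{x\sim\mathcal D}[f(x)g(x)]$ and $\|f\|=\langle f,f\rangle^{1/2}$.

A *label function* $y:\{\pm1\}^n\to[-1,1]$ describes the extension $\mathcal D_y$ of $\mathcal D$: draw $x\sim\mathcal D$, then a label in $\{\pm1\}$ with mean $y(x)$. Hypotheses also take values in $[-1,1]$ and are read as randomized predictions. For $c\in\mathcal C$ put
$$\mathsf{err}_y(h)=\frac{1-\langle h,y\rangle}2,\qquad \mathsf{dist}(h,c)=\frac{1-\langle h,c\rangle}2=\frac{\mathbf E|h-c|}2 .$$
Then $|\mathsf{err}_y(h)-\mathsf{err}_y(c)|\le\mathsf{dist}(h,c)$. For any real function $f$ define
$$\mathsf{cor}^*(f)=\max_{c\in\mathcal C}\langle c,f\rangle ,$$
and let $\mathsf{err}^*_y=(1-\mathsf{cor}^*(y))/2$. The function $\mathsf{cor}^*$ is positively homogeneous, and
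$$|\mathsf{cor}^*(f)-\mathsf{cor}^*(f')|\le\mathbf E|f-f'|\le\|f-f'\|. \tag{1}$$

**Definition 1** *A hypothesis $h$ is $\epsilon$-good for $y$ if some $c\in\mathcal C$ has $\mathsf{dist}(h,c)\le\epsilon$ and $\mathsf{err}_y(c)\le\mathsf{err}^*_y+\epsilon$. The class is* nearly properly learnable *if an algorithm, given $\epsilon$ and examples from any $\mathcal D_y$, outputs an $\epsilon$-good hypothesis with probability at least $3/4$ in time $\mathrm{poly}(n,1/\epsilon)$. It is* properly learnable *if the output is also a member of $\mathcal C$, and* properly PAC-learnable *if this is required only for $y\in\mathcal C$.*

**Definition 2** *An $\eta$-refuter receives $\delta\in[-1,1]$ and examples from any $\mathcal D_y$. With probability at least $2/3$ it outputs*

- STRUCTURE *if $\mathsf{cor}^*(y)\ge\delta$;*
- NOISE *if $\mathsf{cor}^*(y)\le\delta-\eta$.*

*The class is* sharply refutable *if one algorithm does this for every given $\eta$ in time $\mathrm{poly}(n,1/\eta)$.*

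By majority votes and binary search over $\delta$, an $\eta$-refuter estimates $\mathsf{cor}^*(y)$ to within $\eta$, with failure probability $\beta$, in $\mathrm{polylog}(1/\eta\beta)$ calls.

**Definition 3** *An* SQ algorithm *with tolerance $\tau$ sees unlabelled examples from $\mathcal D$. It may also submit functions $g:\{\pm1\}^n\to[-1,1]$, and receives arbitrary numbers within $\tau$ of $\langle g,y\rangle$. The class is* efficiently SQ-learnable *if such an algorithm, whenever $y=c\in\mathcal C$, outputs $h$ with $\mathsf{dist}(h,c)\le\epsilon$ with probability at least $3/4$, and both its running time and $1/\tau$ are $\mathrm{poly}(n,1/\epsilon)$.*

This includes the model of Kearns [8], since a query $\phi(x,b)$ can be written as $g(x)b+g'(x)$. The SQ learner may be improper, and it only has to handle realizable labels. As usual, the failure probability of an SQ or PAC learner can be lowered to $\beta$ by $O(\log(1/\beta))$ repetitions and validation.

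The refuters of [1, 2] must say NOISE only on uniformly random labels. Sharp refutation is the stronger task known as tolerant testing, or distance approximation [6]. That proper learning implies testing is a classical observation [5]. In the other direction, Blanc, Lange and Tan [7] derive a proper learner for decision trees from a sufficiently strong tester, using the recursive structure of trees.

If the optimal error is available on arbitrary data sets, an optimal labelling can be found by fixing one point at a time. Under a fixed distribution this fails, because a single point may have weight $2^{-n}$.

## 3 Main Result

**Theorem 3.1** *Let $\mathcal C$ be efficiently SQ-learnable on $\mathcal D$. Then, on $\mathcal D$:*

1. *$\mathcal C$ is nearly properly learnable iff it is sharply refutable.*
2. *$\mathcal C$ is properly learnable iff it is sharply refutable and properly PAC-learnable.*

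Conjunctions, decision lists and halfspaces are efficiently SQ-learnable [8, 9] and properly PAC-learnable on every distribution. So for each of them, and each $\mathcal D$ separately, proper agnostic learning is equivalent to estimating the optimal error.

We derive the theorem from two lemmas, proved in Sections 3.1 and 3.2.

**Lemma 3.2** *Every nearly properly learnable class is sharply refutable.*

**Lemma 3.3** *Let $\epsilon,\tau\in(0,1]$ and $K=\lceil400/\tau^2\rceil$. Let $\mathcal Q$ be an SQ learner for $\mathcal C$ with error $\epsilon$, at most $q$ queries of tolerance $\tau$, and failure probability at most $1/(25K)$. For some*
$$\eta=\Omega\Big(\epsilon\tau^2\big/\sqrt{\log(2/\epsilon\tau)}\Big)$$
*there is an algorithm that, given an $\eta$-refuter, outputs an $\epsilon$-good hypothesis with probability at least $4/5$. It runs $\mathcal Q$ at most $K$ times, calls the refuter $\tilde O(q/\tau^2)$ times, and has polynomial overhead. It returns an output of $\mathcal Q$, and it depends on $\mathcal C$ and $\mathcal D$ only through $\mathcal Q$ and the refuter.*

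**Proof of Theorem 3.1.** Part 1 and the forward direction of part 2 follow at once.

For the remaining direction, take a proper PAC learner with error $\epsilon$, failure probability $1/40$ and $m$ examples. Apply Lemma 3.3 with accuracy $\min\{\epsilon,1/(40m)\}$, obtaining $h$ and a nearby near-optimal concept $c$. Label $m$ fresh points by $h$. With probability at least $39/40$ all these labels agree with $c$. The PAC learner then returns $c'\in\mathcal C$ with $\mathsf{dist}(c',c)\le\epsilon$, so $\mathsf{err}_y(c')\le\mathsf{err}_y^*+2\epsilon$. The total failure probability is at most $1/5+2/40=1/4$. □

### 3.1 From Proper Learning to Refutation — Proof of Lemma 3.2

Run the learner with $\epsilon=\eta/16$. An $\epsilon$-good $h$ satisfies $|\langle h,y\rangle-\mathsf{cor}^*(y)|\le4\epsilon=\eta/4$. With $O(1/\eta^2)$ fresh examples, estimate $\langle h,y\rangle$ to within $\eta/8$, with failure probability $1/12$. Output STRUCTURE iff the estimate is at least $\delta-\eta/2$. This is correct with probability at least $3/4-1/12=2/3$. □

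### 3.2 From Refutation to Proper Learning — Proof of Lemma 3.3

We run $\mathcal Q$ as though its target were an optimal concept, and answer its queries by finite differences of $\mathsf{cor}^*$.

Recovering a maximizer from the optimal value is a familiar idea in convex optimization [12], as is breaking ties by a random perturbation [11]. Here the dimension is exponential, and the directions in which ties matter are chosen adaptively by $\mathcal Q$. We therefore build the perturbation adaptively too, somewhat as in stochastic localization [13].

Set $t=\epsilon\tau/100$ and $\xi=t\tau/8$. The algorithm keeps a function $v$, initially $0$, and proceeds as follows.

1. Start a fresh run of $\mathcal Q$.
2. When $\mathcal Q$ asks a query $g$, obtain estimates $a_0,a_+,a_-$, each with accuracy $\xi$, of
$$\mathsf{cor}^*(y+v),\qquad \mathsf{cor}^*(y+v+tg),\qquad \mathsf{cor}^*(y+v-tg).$$
3. If $a_++a_--2a_0\le t\tau$, answer $(a_+-a_-)/2t$ and continue the run.
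4. Otherwise *restart*: choose a uniform sign $s$, replace $v$ by $v+stg$, and return to step 1. Give up at the $K$-th restart.
5. When a run of $\mathcal Q$ finishes, output its hypothesis.

We first analyse the *ideal* process, in which any estimate that is off by more than $\xi$ is replaced by the true value. For each run of $\mathcal Q$, call the first maximizer of $\langle c,y+v\rangle$, in a fixed ordering of $\mathcal C$, the *target* of that run. It is determined before the run begins.

**Claim 3.4** *Every answer given in a run is within $\tau$ of $\langle g,c\rangle$, where $c$ is the target of the run.*

**Proof:** Put $f=y+v$. Since $\langle c,f\rangle=\mathsf{cor}^*(f)$, we have $\mathsf{cor}^*(f\pm tg)\ge\mathsf{cor}^*(f)\pm t\langle g,c\rangle$. Hence
$$a_0-a_--2\xi\ \le\ t\langle g,c\rangle\ \le\ a_+-a_0+2\xi .$$
This interval has midpoint $(a_+-a_-)/2$. When an answer is given, its half-length is at most $t\tau/2+2\xi<t\tau$. □

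**Claim 3.5** *Let $R$ be the number of restarts and $v$ the final perturbation. Then $\mathbf E[R]\le16/\tau^2$ and $\mathbf E\|v\|\le\epsilon/25$.*

**Proof:** At a restart, with $f$ the current value of $y+v$,
$$\mathsf{cor}^*(f+tg)+\mathsf{cor}^*(f-tg)-2\,\mathsf{cor}^*(f)>t\tau-4\xi=t\tau/2 .$$
Condition on everything before the choice of $s$. The expected increase of $\mathsf{cor}^*(y+v)$ is then at least $t\tau/4$. The expected increase of $\|v\|^2$ is $t^2\|g\|^2\le t^2$. Summing over the at most $K$ restarts and using (1),
$$\frac{t\tau}4\,\mathbf E[R]\ \le\ \mathbf E[\mathsf{cor}^*(y+v)]-\mathsf{cor}^*(y)\ \le\ \mathbf E\|v\|\ \le\ t\sqrt{\mathbf E[R]} .$$
Thus $\mathbf E[R]\le16/\tau^2$, and $\mathbf E\|v\|\le4t/\tau=\epsilon/25$. □

**Claim 3.6** *Step 2 can be implemented with an $\eta$-refuter, for $\eta$ as in the lemma, so that the real and ideal processes differ with probability at most $2/25$.*

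We prove this claim at the end of the section and first finish the lemma. In the ideal process, each of the following events has probability at most $1/25$.

- The algorithm gives up. This follows from Claim 3.5 and Markov's inequality.
- The final $v$ has $\|v\|>\epsilon$, for the same reason.
- Some run finishes with a hypothesis at distance more than $\epsilon$ from its target. By Claim 3.4 each run is an initial part of a legal execution of $\mathcal Q$, and there are at most $K$ runs.

Outside these events, the output is within $\epsilon$ of the last target $c$, and
$$\langle c,y\rangle\ge\mathsf{cor}^*(y+v)-\|v\|\ge\mathsf{cor}^*(y)-2\epsilon .$$
So the output is $\epsilon$-good. With Claim 3.6, the total failure probability is at most $1/5$.

**Proof of Claim 3.6.** Let $L=\sqrt{2\ln(100K/\xi)}$, and let $\bar v$ be $v$ clipped pointwise to $[-L,L]$. Fix $j\in\{-1,0,1\}$. Given an example $(x,b)$ from $\mathcal D_y$, replace its label by a sign with mean
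$$\frac{b+\bar v(x)+jt\,g(x)}{L+2}\in[-1,1].$$
This yields an extension of $\mathcal D$ with label function $(y+\bar v+jtg)/(L+2)$.

Take $\eta=\xi/(2L+4)$. By homogeneity, the refuter estimates $\mathsf{cor}^*(y+\bar v+jtg)$ to within $\xi/2$. There are at most $3qK$ estimates. We give each one failure probability $1/(75qK)$, for a total of $1/25$.

It remains to bound the effect of clipping. Let $v_k$ be the perturbation after $k$ restarts of the ideal process, held constant once the process ends. For fixed $x$, the sequence $v_k(x)$ is a martingale with increments of size at most $t$, and $Kt^2\le1$. The maximal form of Azuma's inequality gives $\mathbf{Pr}[\max_k|v_k(x)|>L]\le2e^{-L^2/2}$. Since $|v_k|\le K$,
$$\mathbf E\Big[\max_k\ \mathbf E_x|v_k(x)-\bar v_k(x)|\Big]\le2Ke^{-L^2/2}=\xi/50 .$$
By Markov's inequality and (1), with probability at least $24/25$ clipping changes every estimated quantity by at most $\xi/2$. □

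### 3.3 Two Consequences

Inside the SQ model, the equivalence needs no assumption on the class.

**Corollary 3.7** *For every $\mathcal C$ and $\mathcal D$, there is an efficient SQ sharp refuter iff there is an efficient SQ nearly proper learner.*

**Proof:** Both reductions can be carried out with statistical queries. So it suffices to show that an efficient SQ refuter makes $\mathcal C$ efficiently SQ-learnable. We use a standard argument, as in [14].

Run the refuter, of tolerance $\tau$, with $\delta=\eta=\epsilon$, and answer all its queries by $0$. These answers are legal for $y=0$, so it says NOISE with probability at least $2/3$. Hence, for any label function $r$ with $\mathsf{cor}^*(r)\ge\epsilon$, with probability at least $1/3$ some query of this run has $|\langle g,r\rangle|>\tau$.

To learn $c$, start from $p=0$ and put $r=(c-p)/2$, so that $\langle c,r\rangle=\mathsf{dist}(p,c)$. While this distance is at least $\epsilon$, repeated runs and queries of tolerance $O(\tau)$ find, with high probability, a function $g$ with $\langle g,r\rangle\ge\tau/2$. Replace $p$ by $p+\tau g$, clipped to $[-1,1]$. Each step lowers $\|c-p\|^2$ by at least $\tau^2$, so there are at most $1/\tau^2$ steps. Output $p$ when no such $g$ is found. □

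Yes/no answers are easy to release privately, and Lemma 3.3 transfers this to proper learning.

**Corollary 3.8** *Suppose $\mathcal C$ has an efficient proper SQ learner that uses unlabelled examples only to estimate averages, as in [8]. Then for $\alpha\in(0,1]$, any proper agnostic learner for $\mathcal C$ can be made $\alpha$-differentially private, using $\mathrm{poly}(n,1/\epsilon,1/\alpha)$ calls to it at inverse polynomial accuracy, with polynomial overhead. If both given learners are distribution-free, so is the result.*

**Proof:** Build a refuter by Lemma 3.2 and apply Lemma 3.3, with fresh examples for every call. Pass each output bit of the refuter through randomized response with parameter $\alpha$. Estimate each average $\mathbf E[g'(x)]$ in the same way, from one sign of mean $g'(x)$ per fresh example. This multiplies the number of repetitions by $O(1/\alpha^2)$. Each example enters a single randomized response, so the whole transcript is $\alpha$-differentially private. The output lies in $\mathcal C$ because $\mathcal Q$ is proper. □

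The closest result we know is due to Neel, Roth and Wu [17], who obtain private learners from an optimization oracle for classes with small separator sets. Corollary 3.8 does not need such a set; even point functions have none.

## 4 Other Notions of Refutation

Theorem 3.1 has two restrictions that the improper equivalence of [1] does not have. It assumes SQ-learnability, and it calls the refuter at much higher precision than it delivers.

For sharp refutation itself the first restriction is easy to explain. If the class is a single unknown concept, the refuter reports distances to it, and learning from distances [16] is a form of SQ learning. Gaps between estimating an optimum and finding it are also known in general [18]. Neither fact rules out a better notion of refutation. We now rule out all such notions, for black-box reductions.

Fix a class $\mathcal H$ and consider its nonempty subclasses $\mathcal T$. An *$\eta$-optimizer* for $\mathcal T$ is a randomized map that sends each label function $y$ to some $c\in\mathcal T$ with $\langle c,y\rangle\ge\max_{c'\in\mathcal T}\langle c',y\rangle-\eta$.

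**Definition 4** *A $(q,\eta,\epsilon)$-bridge for $\mathcal H$ is a pair of randomized algorithms $\mathcal A,\mathcal B$, with unlimited time and no dependence on $\mathcal T$, such that:*

- *$\mathcal A$ takes an arbitrary input, calls an optimizer at most $q$ times, and outputs one bit.*
- *$\mathcal B$ takes a label function $y$ and calls $\mathcal A$ at most $q$ times. In each call, $\mathcal A$ and the optimizer use fresh private coins.*
- *For every $\mathcal T$, every $\eta$-optimizer for $\mathcal T$ and every $y$, the output of $\mathcal B$ is $\epsilon$-good for $y$ with respect to $\mathcal T$, with probability at least $3/4$.*

Every black-box equivalence between a yes/no task and nearly proper learning gives a bridge. Take $\mathcal A$ to be the reduction that solves the task with a learner. Take $\mathcal B$ to be the reduction that learns from an arbitrary randomized solver. The definition allows $\mathcal B$ to feed the solver inputs outside its promise, as the hybrid argument of [1, 2, 3] does.

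It also covers reductions that call the learner on arbitrary samples, because an optimizer yields the following learner. Given $O(\log(2|\mathcal H|)/\eta^2)$ examples, choose a label function whose correlations with all of $\mathcal H$ are within $\eta$ of the empirical ones, or $0$ if there is none. Then call the optimizer on it. By uniform convergence this is a proper learner with excess error $O(\eta)$.

**Theorem 4.1** *Let $\log|\mathcal H|\le\mathrm{poly}(n)$. With no bound on running time, the following are equivalent.*

1. *For every $\epsilon$, the class $\mathcal H$ has a $(q,\eta,\epsilon)$-bridge with $q,1/\eta\le\mathrm{poly}(n,1/\epsilon)$.*
2. *For every $\epsilon$, the class $\mathcal H$ is SQ-learnable to error $\epsilon$, with number of queries and inverse tolerance $\mathrm{poly}(n,1/\epsilon)$.*

*When they hold, sharp refutation provides the bridge.*

**Theorem 4.2** *Let $\mathcal H$ consist of all Boolean functions on $N=2^k\ge2$ equally likely points, and let $\eta\le1/2$. Every $(q,\eta,1/20)$-bridge for $\mathcal H$ satisfies*
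$$1000\,q^6>(5/4)^{\lfloor\eta N/2\rfloor/2}.$$

The class in Theorem 4.2 is SQ-learnable with tolerance $\tau=\sqrt{\epsilon/N}$: estimate all $N$ Fourier coefficients and take the sign of the resulting function. For $\epsilon=1/20$, Lemma 3.3 therefore works with $\eta=\Omega(1/(N\sqrt{\log N}))$. Theorem 4.2 shows that polynomially many calls require $\eta=O(\log N/N)$. In particular, a constant $\eta$ forces $2^{\Omega(N)}$ calls, although a concept has only $N$ bits.

Both theorems rest on the following lemma. It applies when a random subclass has many near-optimal concepts for each $y$. An optimizer that returns a random one of them then reveals almost nothing that two independent calls could agree on.

**Lemma 4.3** *Let $\pi$ be a distribution on $\mathcal H$, let $M\ge1$ be an integer, and let $\beta\le1/(1000q^6)$. Suppose that for every label function $y$ there is a threshold $\theta(y)$ such that*

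*(i) $\mathbf{Pr}_{c\sim\pi}[\langle c,y\rangle>\theta(y)+\eta]\le\beta/M$;*

*(ii) $\mathbf{Pr}_{c\sim\pi}[\langle c,y\rangle<\theta(y)]^M\le\beta$.*

*Suppose also that*

*(iii) $\mathbf{Pr}_{c\sim\pi}[\mathsf{dist}(h,c)\le\epsilon]\le\beta/M$ for every hypothesis $h$.*

*Then $\mathcal H$ has no $(q,\eta,\epsilon)$-bridge.*

### 4.1 Random Subclasses — Proof of Lemma 4.3

Let $J=100q^4$. Let $\mathcal T$ be a list of $J$ *blocks*, each consisting of $M$ independent draws from $\pi$. Given a query $y$, we rank entries by their correlation with $y$ and break ties by position in the list. An entry is *exceptional* if its correlation exceeds $\theta(y)+\eta$.

The *real* oracle picks a uniform block. If $\mathcal T$ has no exceptional entry and the best entry of the block has correlation at least $\theta(y)$, it returns that entry. Otherwise it returns the best entry of $\mathcal T$. This is an $\eta$-optimizer for every $\mathcal T$.

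The *local* oracle also picks a uniform block, and it remembers its answers within one call to $\mathcal A$. If one of its earlier answers is exceptional for $y$, it returns the best earlier answer. Otherwise it returns the best entry of the block.

For an input $z$, let $a_{\mathcal T}(z)$ and $a'_{\mathcal T}(z)$ be the probabilities that $\mathcal A$ outputs $1$ with the real and the local oracle. Let $\bar a(z)=\mathbf E_{\mathcal T}[a'_{\mathcal T}(z)]$.

**Claim 4.4** *For every $z$, $\ \mathbf E_{\mathcal T}|a_{\mathcal T}(z)-a'_{\mathcal T}(z)|\le Jq\beta+q\beta+q^2/J$.*

**Proof:** Run $\mathcal A$ with both oracles, using the same coins and block choices. The two runs agree unless, at some query of the local run, one of the following occurs.

(a) An entry that has not yet been returned is exceptional.

(b) The best entry of the chosen block has correlation below $\theta(y)$.

For (a), fix a position $i$ in the list and a step $j$. Consider the local run with entry $i$ deleted, halting it if it needs an entry from an empty block. Its queries are independent of entry $i$. If the original local run has not returned entry $i$ before step $j$, both runs make the same $j$-th query. By (i), the pair $(i,j)$ causes (a) with probability at most $\beta/M$. There are $JMq$ pairs.

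For (b), the block chosen at step $j$ has been chosen before with probability at most $q/J$. Otherwise its entries are independent of the query, and (ii) bounds the probability by $\beta$. Sum over the $q$ steps. □

**Claim 4.5** *For every $z$, $\ \mathbf E_{\mathcal T}|a'_{\mathcal T}(z)-\bar a(z)|\le q/\sqrt J$.*

**Proof:** Draw the block choices $I\in[J]^q$ in advance. Given $I$, the local acceptance probability depends only on the blocks named in $I$. For two sequences $I,I'$ with no common block, these probabilities are independent functions of $\mathcal T$. Independent sequences share a block with probability at most $q^2/J$. Hence the variance of $a'_{\mathcal T}(z)$ is at most $q^2/J$. □

Now fix any label function, and run $\mathcal B$ with each call $z$ answered by a fresh bit of mean $\bar a(z)$. This run is independent of $\mathcal T$. By (iii), its output is within $\epsilon$ of some entry of $\mathcal T$ with probability at most $J\beta$.

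Couple this run, one call at a time, with the run that uses $\mathcal A$ and the real oracle. By the two claims, the success probability of the latter run, averaged over $\mathcal T$, is at most
$$J\beta+q\Big(Jq\beta+q\beta+\frac{q^2}J+\frac q{\sqrt J}\Big)\le300q^6\beta+0.01+0.1<\frac34 .$$
So the pair $\mathcal A,\mathcal B$ fails on some $\mathcal T$. □

### 4.2 From a Bridge to Statistical Queries — Proof of Theorem 4.1

Assume (2). An SQ learner for $\mathcal H$ also learns every subclass. One call to an $\eta$-optimizer, followed by a comparison of the returned correlation with $\delta-\eta$, decides sharp refutation with gap $2\eta$. Lemma 3.3 now gives the bridge.

Assume (1). We may take $\eta\le1$. Put $\beta=1/(1000q^6)$. Let $V\subseteq\mathcal H$ be nonempty, and write $\mu(y)$ for the average of $\langle c,y\rangle$ over $c\in V$. Apply Lemma 4.3 with $\pi$ uniform on $V$, $M=1$ and $\theta(y)=\mu(y)-\eta/2$. Since a bridge exists, at least one of the following holds.

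(A) For some $y$, more than a $\beta$ fraction of $V$ has $|\langle c,y\rangle-\mu(y)|>\eta/2$.

(B) Some $h$ is within distance $\epsilon$ of more than a $\beta$ fraction of $V$.

We turn this into a learner by elimination, as in the characterizations of SQ complexity [14, 15]. The learner maintains a set $V$ containing the target, starting from $\mathcal H$.

In case (A), query $y$ with tolerance $\eta/8$ and keep the concepts consistent with the answer $a$. If $|a-\mu(y)|\le3\eta/8$, this removes all the concepts counted in (A). Otherwise all survivors lie on one side of $\mu(y)$, at distance more than $\eta/4$. Deviations from $\mu(y)$ average to zero and have size at most $2$, so at least an $\eta/9$ fraction is removed.

In case (B), query $h$ with tolerance $\epsilon$. If the answer is at least $1-3\epsilon$, output $h$, which has error at most $2\epsilon$. Otherwise the target is farther than $\epsilon$ from $h$, and we remove all concepts within $\epsilon$ of $h$.

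Every step that does not stop removes at least a $\min\{\beta,\eta/9\}$ fraction of $V$. Hence there are at most $1+\ln|\mathcal H|/\min\{\beta,\eta/9\}$ steps. □

### 4.3 The Required Precision — Proof of Theorem 4.2

Let $\pi$ be uniform on $\mathcal H=\{\pm1\}^N$, and set
$$M=2^{N/2},\qquad r=\lfloor\eta N/2\rfloor,\qquad G=(5/4)^{r/2}.$$
Since $r\le N/4$, we have $1\le G\le(5/4)^{N/8}\le2^{N/4}$. We verify (i)–(iii) with $\beta=1/G$. Lemma 4.3 then forces $G<1000q^6$.

Given $y$, let $S$ be the set of the $\lfloor M/G\rfloor$ concepts most correlated with $y$. Then $|S|\ge M/2G$. Define $\theta(y)$ so that $\theta(y)+\eta$ is the least correlation in $S$. Condition (i) holds because $|S|/2^N\le1/(GM)$.

For (ii), we use the edge-isoperimetric inequality [19]: at least $|U|(N-\log_2|U|)$ edges of the $N$-cube leave any nonempty set $U$. Every vertex has degree $N$. So if $|U|\le2^{3N/4}$, adding the neighbours of $U$ multiplies its size by at least $5/4$. The number of concepts within Hamming distance $r$ of $S$ is therefore at least
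$$\min\{2^{3N/4},\,G^2|S|\}\ge MG/2 .$$
Changing $r$ values changes a correlation by at most $2r/N\le\eta$, so all these concepts have correlation at least $\theta(y)$. The probability that $M$ draws miss them is at most $e^{-G/2}\le1/G$.

For (iii), Hoeffding's inequality gives $\mathbf{Pr}[\langle h,c\rangle\ge0.9]\le e^{-0.405N}$. On the other hand, $1/(GM)\ge(5/4)^{-N/8}\,2^{-N/2}\ge e^{-0.38N}$. □

## 5 Conclusion

For efficiently SQ-learnable classes, and in time $\mathrm{poly}(n,1/\epsilon)$, sharp refutation characterizes nearly proper agnostic learning. Together with proper PAC-learnability it characterizes proper agnostic learning. Among black-box reductions, no other yes/no task removes the SQ condition, and none preserves a small fixed accuracy as in the improper case. This answers the question of [1] for black-box reductions between refutation and nearly proper learning.

Our lower bounds do not cover reductions that use the description of the class, such as the one for decision trees in [7]. We leave open whether such reductions exist for other natural classes that are hard for statistical queries, for instance DNF formulas under the uniform distribution.
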